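\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{S_{p-1}}
\newcommand{\dW}{d_{W_2}}

\title{Wasserstein Projection Pursuit via a Monotone Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein projection pursuit scores a direction by the 2-Wasserstein distance between the projected data and a standard Gaussian. The main theorems of Mukherjee, Mukherjee and Ghoshdastidar concern subgaussian data whose dimension is a small multiple of the sample size. They state that this score is uniformly close to its population value, and that high-scoring directions are nearly orthogonal to the Gaussian subspace. We give a short proof of both. Write a projected sample as a monotone image of a Gaussian sample. The squared distance between the two samples is then exactly an average of independent variables, and Bernstein's inequality applies. The argument is non-asymptotic and needs no truncation, chaining, VC theory or covariance estimate. It also avoids a lemma of the original proof that fails for general subgaussian laws.
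\end{abstract}

\section{Introduction}

High-dimensional data often carry their useful structure in a few linear combinations of the coordinates. \emph{Projection pursuit} \cite{FT74,Hub85} looks for these by giving each direction a score and maximising it. Scoring by variance leads to Principal Component Analysis, which is of no help when all directions have the same variance. In that case one can score a direction by how far the projected data are from being Gaussian.

To be concrete, let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\R^p$, and let $\Phi=N(0,1)$. The empirical and population scores of a unit vector $u$ are
\[
J_n(u)=\dW\Big(\frac1n\sum_{i=1}^n\delta_{u^\top X_i},\Phi\Big),
\qquad
J(u)=\dW\big(\mathrm{Law}(u^\top X),\Phi\big),
\]
where $\dW$ is the 2-Wasserstein distance. The maximiser of $J_n$ depends on the data, so to trust it we want $J_n$ to be close to $J$ on the whole sphere.

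For purely Gaussian data, questions of this kind were studied in \cite{BKN18} and \cite{MZ22}. There, every projection looks Gaussian when $p/n$ is small, while spurious structure appears when $p/n$ is large. Mukherjee, Mukherjee and Ghoshdastidar \cite{MMG23} consider subgaussian data with a hidden non-Gaussian subspace.\footnote{All our references are to the version of February 2023. A later version treats $q$-Wasserstein distances; we have not examined its proofs.} They bound $|J_n(u)-J(u)|$ by the distance between the empirical and true marginals. They then control this distance by a concentration lemma, a bound on its mean from \cite{BL19}, a sample covariance estimate and a net. However, concentration of the strength asserted in that lemma amounts to a transport inequality \cite{Goz09,NR22}, and subgaussian tails do not imply it (see Appendix~\ref{app:sliced}).

The supremum of the marginal distance over all directions is called the max-sliced distance, and other bounds on it are available. Niles-Weed and Rigollet \cite{NR22} assume a transport inequality. The bound on the scores in \cite{LAH26}, derived from \cite{HRW24}, has logarithmic factors in $n$ and does not cover $p$ proportional to $n$. The closest result is that of Bartl and Mendelson \cite[Theorem 1.3]{BM22}. Together with a covariance estimate it gives the rate $(p/n)^{1/4}$ for isotropic laws under moment assumptions only, and so implies the uniform convergence theorem of \cite{MMG23} for such laws. Its proof combines Talagrand's inequality for VC classes with a fine analysis of quantile functions.

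\textbf{Our contributions.} We prove the two theorems of \cite{MMG23} without estimating the distance between the empirical and true marginals at all. In a fixed direction, the projected sample has the same law as $(T(Z_i))_{i\le n}$, where $T$ is nondecreasing and the $Z_i$ are independent standard Gaussians. Pairing $z$ with $T(z)$ is optimal for the populations, and it is also optimal for the samples. Hence $|J_n(u)-J(u)|$ is at most the fluctuation of a root mean square of i.i.d.\ variables, plus the sampling error of a \emph{Gaussian} sample. A net then gives uniformity. No covariance estimate is needed, because the Lipschitz constant of $J_n$ is controlled by the very error we are bounding. The same argument yields a tail exponent that no bound on the max-sliced distance can give (Theorem~\ref{thm:fast}).

The ingredients are classical, and what we add is the way they are combined. That a sample from an optimal coupling is optimally paired is an instance of cyclical monotonicity \cite{Vil03}. That empirical transport costs adapt to the simpler of two measures is the theme of \cite{HSM22}. Our Gaussian lemma follows \cite[Section 7]{BL19}, and absorbing the net error imitates the usual bound for operator norms \cite[Section 4.4]{Ver18}. The passage from the first theorem to the second is that of \cite{MMG23}, written more briefly; the subadditivity inequality behind it is older (see \cite{JS05}).

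\section{Set-up}

Let $\Psi$ be the law of $X$, let $\Psi_n=\frac1n\sum_i\delta_{X_i}$, and let $\Sph$ be the unit sphere of $\R^p$. We write $u\sharp\nu$ for the image of a measure $\nu$ under $x\mapsto u^\top x$. For laws $\mu,\nu$ on $\R$ with finite second moments, $\dW(\mu,\nu)^2$ is the minimum of $\E(Y-Y')^2$ over all couplings of $Y\sim\mu$ and $Y'\sim\nu$. Thus $J_n(u)=\dW(u\sharp\Psi_n,\Phi)$ and $J(u)=\dW(u\sharp\Psi,\Phi)$. The letter $c$ denotes a positive absolute constant, which may change from one statement to the next.

\begin{definition}
Fix an absolute constant $C_0\ge1$. We call $\Psi$ \emph{$\sigma$-subgaussian} if
\[
\Prob\big(|u^\top(X-\E X)|\ge t\big)\le C_0e^{-t^2/(2\sigma^2)}
\qquad\text{for all } u\in\Sph,\ t>0.
\]
\end{definition}

In \cite{MMG23} this tail bound is imposed on $\|X-\E X\|$. That is a stronger requirement, so our results cover it. Put $K=\max\{2,\sigma\sqrt{2+2C_0}\}$. If $\E X=0$, integrating the tail gives
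\begin{equation}\label{eq:K}
\E e^{(u^\top X)^2/K^2}\le2,\quad\text{and hence}\quad\E(u^\top X)^2\le K^2,\qquad u\in\Sph.
\end{equation}
Since $K\ge2$, we also have $\E e^{Z^2/K^2}\le 2$ for $Z\sim\Phi$. Following \cite{MMG23}, for a subspace $W$ we set
\[
d(\Psi,\Phi)=\sup_{u\in\Sph}J(u),\qquad d(\Psi_{|W},\Phi)=\sup_{u\in\Sph\cap W}J(u).
\]

\begin{assumption}\label{ass}
The law $\Psi$ is centred and $\sigma$-subgaussian. There is an orthogonal decomposition $\R^p=U\oplus W$ into nonzero subspaces such that the projections $\Pi_UX$ and $\Pi_WX$ are independent and $d(\Psi_{|W},\Phi)<d(\Psi,\Phi)$.
\end{assumption}

The model of \cite{MMG23} satisfies this assumption, with $U$ the signal space and $W$ the nearly Gaussian space. That model also has identity covariance, which we do not need.

Besides the triangle inequality for $\dW$, the main proof uses four textbook facts.
\begin{enumerate}
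\item[(F1)] \emph{Monotone couplings are optimal} \cite[Section 2.2]{Vil03}. If $T:\R\to\R$ is nondecreasing and the random variables $S$ and $T(S)$ are square integrable, then $\dW(\mathrm{Law}(T(S)),\mathrm{Law}(S))^2=\E(T(S)-S)^2$.

\item[(F2)] \emph{Bernstein's inequality} \cite[Section 2.8]{Ver18}. If $V_1,\dots,V_n$ are i.i.d.\ and $\E e^{|V_1|/b}\le2$, then $\Prob(|\frac1n\sum_iV_i-\E V_1|>s)\le2e^{-cns^2/b^2}$ for $0<s\le b$.

\item[(F3)] \emph{Gaussian concentration} \cite[Theorem 5.6]{BLM13}. If $G\sim N(0,I_n)$ and $f:\R^n\to\R$ is $L$-Lipschitz, then $\Prob(f(G)>\E f(G)+t)\le e^{-t^2/(2L^2)}$ for $t>0$.

\item[(F4)] \emph{Nets} \cite[Corollary 4.2.13]{Ver18}. For $0<\eta\le1$ there is a set $N\subset\Sph$ of at most $(3/\eta)^p$ points such that every point of $\Sph$ is within distance $\eta$ of $N$.
\end{enumerate}

\section{Main results}

We begin with the estimate for one direction.

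\begin{proposition}\label{prop:one}
Let $\Psi$ be centred and $\sigma$-subgaussian. For each $u\in\Sph$ and $0<t\le K$,
\[
\Prob\big(|J_n(u)-J(u)|>2t+4n^{-1/4}\big)\le3e^{-cnt^4/K^4}.
\]
\end{proposition}

This probability is small enough to survive a union bound over a net. The result is the first theorem of \cite{MMG23}, in a non-asymptotic form and with their constant $C_\sigma$ equal to $6$.

\begin{theorem}[The empirical score is uniformly accurate]\label{thm:unif}
Let $\Psi$ be centred and $\sigma$-subgaussian. For all $n,p\ge1$ and $0<\epsilon\le K$, the inequality
\begin{equation}\label{eq:unif}
\sup_{u\in\Sph}\bigg|\dW\Big(\frac1n\sum_{i=1}^n\delta_{u^\top X_i},\Phi\Big)-\dW(u\sharp\Psi,\Phi)\bigg|\le\epsilon+\frac{6}{\sqrt[4]{n}}
\end{equation}
fails with probability at most $3(45K/\epsilon)^pe^{-cn\epsilon^4/K^4}$. In particular, for every $\epsilon>0$ there is $\gamma_{\sigma,\epsilon}>0$, depending only on $\sigma$ and $\epsilon$, such that if $p/n\to\gamma\le\gamma_{\sigma,\epsilon}$, then the probability that \eqref{eq:unif} fails tends to zero exponentially in $n$.
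\end{theorem}

The asymptotic statement also holds without centring (Appendix~\ref{app:mean}). The second theorem of \cite{MMG23} is a deterministic consequence of \eqref{eq:unif}.

\begin{theorem}[High-scoring directions nearly avoid $W$]\label{thm:rec}
Let Assumption~\ref{ass} hold, let $\epsilon>0$, and suppose that $p/n\to\gamma\le\gamma_{\sigma,\epsilon}$. With probability tending to one exponentially in $n$, the following holds for all $u\in\Sph$ and $\delta\in[0,1]$. If
\[
J_n(u)\ge\sqrt{1-\delta^2}\,d(\Psi,\Phi)+\epsilon+\frac6{\sqrt[4]n},
\]
then
\[
\|\Pi_Wu\|\le\delta\,\frac{d(\Psi,\Phi)}{\sqrt{d(\Psi,\Phi)^2-d(\Psi_{|W},\Phi)^2}}.
\]
\end{theorem}

These three statements are proved in Section~\ref{sec:proofs}, which does not rely on the appendices. If (F2) is replaced by a version that takes the variance into account, the same proof gives more. The details are in Appendix~\ref{app:fast}.

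\begin{theorem}[A nearly quadratic exponent]\label{thm:fast}
In the setting of Theorem~\ref{thm:unif}, for $0<\epsilon\le K$, inequality \eqref{eq:unif} fails with probability at most
\[
3\Big(\frac{45K}\epsilon\Big)^p\exp\Big(-\frac{cn\epsilon^2}{K^2\log(eK/\epsilon)}\Big).
\]
So in Theorems~\ref{thm:unif} and~\ref{thm:rec} one may take $\gamma_{\sigma,\epsilon}$ of order $(\epsilon/K)^2/\log^2(eK/\epsilon)$.
\end{theorem}

For the max-sliced distance, the exponent cannot be better than order $n\epsilon^4$, even for subgaussian laws \cite[(1.8)--(1.9)]{BM22}.

\section{Conclusion}

The guarantees for Wasserstein projection pursuit follow from one monotone coupling and standard concentration inequalities. A marginal of the data may have atoms or gaps, which slow the convergence of its empirical measure in $\dW$. They play no role in our proof, since the only empirical measure whose convergence we use is Gaussian.

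We have not determined the best power of the logarithm in Theorem~\ref{thm:fast}. Also, the union bound needs light tails, so our argument does not recover the heavy-tailed results of \cite{BM22}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:one}}

We first treat a Gaussian sample.

\begin{lemma}\label{lem:gauss}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $\Phi$, and let $\Phi_n=\frac1n\sum_i\delta_{Z_i}$. For $t>0$,
\[
\Prob\big(\dW(\Phi_n,\Phi)>t+4n^{-1/4}\big)\le e^{-nt^2/2}.
\]
\end{lemma}

\begin{proof}
By the triangle inequality, $\dW(\Phi_n,\Phi)$ is an $n^{-1/2}$-Lipschitz function of $(Z_1,\dots,Z_n)$. By (F3), it suffices to show that $\E\,\dW(\Phi_n,\Phi)^2\le16/\sqrt n$.

For $a\le b$ we have $(b-a)^2\le4\int_a^b|x|\,dx$, since among intervals of a given length the centred one minimises the integral. Couple two laws $\mu,\nu$ with distribution functions $F_\mu,F_\nu$ by $(F_\mu^{-1}(S),F_\nu^{-1}(S))$, where $S$ is uniform on $(0,1)$. The probability that exactly one coordinate is at most $x$ equals $|F_\mu(x)-F_\nu(x)|$. Therefore
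\begin{equation}\label{eq:cdf}
\dW(\mu,\nu)^2\le4\int_\R|x|\,|F_\mu(x)-F_\nu(x)|\,dx.
\end{equation}
Now $F_{\Phi_n}(x)$ has mean $F_\Phi(x)$ and variance $F_\Phi(x)(1-F_\Phi(x))/n\le e^{-x^2/2}/n$. Hence
\[
\E\,\dW(\Phi_n,\Phi)^2\le\frac4{\sqrt n}\int_\R|x|e^{-x^2/4}\,dx=\frac{16}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $\mu=u\sharp\Psi$ and $\mu_n=u\sharp\Psi_n$. The nondecreasing map $T=F_\mu^{-1}\circ F_\Phi$ sends $\Phi$ to $\mu$. The claim depends only on the law of $(u^\top X_i)_{i\le n}$, so we may assume that $u^\top X_i=T(Z_i)$, with $Z_i$ as in Lemma~\ref{lem:gauss}. Put $\xi_i=T(Z_i)-Z_i$. Apply (F1) once with $S\sim\Phi$, and once, for the realised sample, with $S\sim\Phi_n$:
\[
r^2:=\dW(\mu,\Phi)^2=\E\xi_1^2,
\qquad
R^2:=\dW(\mu_n,\Phi_n)^2=\frac1n\sum_{i=1}^n\xi_i^2.
\]
Since $J(u)=r$ and $J_n(u)=\dW(\mu_n,\Phi)$, the triangle inequality gives
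\begin{equation}\label{eq:key}
|J_n(u)-J(u)|\le|R-r|+\dW(\Phi_n,\Phi).
\end{equation}
We have $\xi_1^2\le2T(Z_1)^2+2Z_1^2$, so \eqref{eq:K} and Cauchy--Schwarz give $\E e^{\xi_1^2/(4K^2)}\le2$. As $|R-r|^2\le|R^2-r^2|$, (F2) yields
\begin{equation}\label{eq:bern}
\Prob(|R-r|>t)\le\Prob(|R^2-r^2|>t^2)\le2e^{-cnt^4/K^4}.
\end{equation}
Bound the last term of \eqref{eq:key} by Lemma~\ref{lem:gauss}. Since $t^2\ge t^4/K^4$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}\label{sec:net}

\begin{proof}
Let $\Delta=\sup_{u\in\Sph}|J_n(u)-J(u)|$ and $M=\sup_{u\in\Sph}\big(\frac1n\sum_i(u^\top X_i)^2\big)^{1/2}$. Coupling $u^\top x$ with $v^\top x$, first for $x\sim\Psi$ and then for $x\sim\Psi_n$, shows that
\[
|J(u)-J(v)|\le K\|u-v\|,\qquad|J_n(u)-J_n(v)|\le M\|u-v\|.
\]
In particular $\Delta$ is finite. Since $\dW(\Phi,\delta_0)=1$, we have $J\le K+1$ and
\[
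M=\sup_{u}\dW(u\sharp\Psi_n,\delta_0)\le\sup_uJ_n(u)+1\le\Delta+K+2\le\Delta+2K.
\]
Thus $J_n-J$ is $(\Delta+3K)$-Lipschitz.

Put $t=\epsilon/5$ and $\eta=t/(3K)\le1/3$, and take $N$ from (F4), so that $|N|\le(45K/\epsilon)^p$. By Proposition~\ref{prop:one}, outside an event of probability at most $3|N|e^{-cn\epsilon^4/K^4}$ we have $|J_n-J|\le2t+4n^{-1/4}$ on $N$. In that case
\[
\Delta\le2t+4n^{-1/4}+\eta(\Delta+3K)\le3t+4n^{-1/4}+\Delta/3,
\]
and so $\Delta\le\epsilon+6n^{-1/4}$.

For the last assertion we may assume $\epsilon\le K$. With $c$ as in the bound just proved, set
\[
\gamma_{\sigma,\epsilon}=\frac{c\,\epsilon^4}{4K^4\log(45K/\epsilon)}.
\]
For large $n$ we have $p\le2\gamma_{\sigma,\epsilon}n$, and the failure probability is then at most $3e^{-cn\epsilon^4/(2K^4)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}

\begin{proof}
Let $A=d(\Psi,\Phi)$ and $B=d(\Psi_{|W},\Phi)$. Write $u=\alpha v+\beta w$ with unit vectors $v\in U$ and $w\in W$, where $\beta=\|\Pi_Wu\|$ and $\alpha^2+\beta^2=1$. Take an optimal coupling $(Y,Z)$ of $v\sharp\Psi$ and $\Phi$, and independently an optimal coupling $(Y',Z')$ of $w\sharp\Psi$ and $\Phi$. Then $\alpha Y+\beta Y'\sim u\sharp\Psi$ by Assumption~\ref{ass}, and $\alpha Z+\beta Z'\sim\Phi$. The differences $Y-Z$ and $Y'-Z'$ are independent and centred, so
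\[
J(u)^2\le\alpha^2J(v)^2+\beta^2J(w)^2\le A^2-\beta^2(A^2-B^2).
\]
On the event \eqref{eq:unif}, the hypothesis on $u$ gives $J(u)^2\ge(1-\delta^2)A^2$. Hence $\beta^2(A^2-B^2)\le\delta^2A^2$, as claimed.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

Only \eqref{eq:bern} has to be improved, and the usual Chernoff method does this.

\begin{lemma}\label{lem:rms}
Let $V,V_1,\dots,V_n$ be i.i.d.\ and nonnegative, with $\E e^{V}\le2$. Put $r=(\E V)^{1/2}$ and $R=(\frac1n\sum_iV_i)^{1/2}$. For $0<t\le1$,
\[
\Prob(|R-r|>t)\le2\exp\Big(-\frac{nt^2}{64\log(e/t)}\Big).
\]
\end{lemma}

\begin{proof}
Let $s=\max\{r,t\}$, $L=8\log(e/t)$ and $|\lambda|\le1/L\le1/8$. If $V\le L$, then $V^2e^{|\lambda|V}\le eLV$. If $V>L$, then $V^2\le8e^{V/2}$ gives $V^2e^{|\lambda|V}\le8e^{V-L/4}$. Therefore
\[
\E V^2e^{|\lambda|V}\le eLr^2+16t^2/e^2\le4Ls^2.
\]
From $e^x\le1+x+\frac12x^2e^{|x|}$ we get $\E e^{\lambda(V-r^2)}\le e^{2\lambda^2Ls^2}$. If $|R-r|>t$, then $R+r\ge s$, and so $|R^2-r^2|>ts$. Chernoff's bound with $\lambda=\pm t/(4Ls)$ shows that this has probability at most $2e^{-nt^2/(8L)}$.
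\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Apply Lemma~\ref{lem:rms} to $V_i=\xi_i^2/(4K^2)$, with $t/(2K)$ in place of $t$. The right side of \eqref{eq:bern} becomes $2\exp(-cnt^2/(K^2\log(eK/t)))$. For $c\le1/2$ this exponential is at least the bound $e^{-nt^2/2}$ of Lemma~\ref{lem:gauss}. So Proposition~\ref{prop:one} holds with the new exponent, and Section~\ref{sec:net} applies with that exponent in place of the old one.
\end{proof}

\section{Proof of Theorem~\ref{thm:unif} without centring}\label{app:mean}

Let $\Psi$ be $\sigma$-subgaussian with mean $m$, and let $J^0_n,J^0$ be the scores of $X-m$. Put $\bar X=\frac1n\sum_iX_i$, $a=u^\top m$ and $b=u^\top(\bar X-m)$. Expanding the transport cost gives
\[
J(u)^2=J^0(u)^2+a^2,\qquad J_n(u)^2=J_n^0(u)^2+a^2+2ab.
\]
Let $q=(J_n^0(u)^2+a^2)^{1/2}$. Then $|q-J(u)|\le|J_n^0(u)-J^0(u)|$, and $|J_n(u)-q|\le2|b|$ because $q\ge|a|$. Hence
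\[
\sup_u|J_n(u)-J(u)|\le\sup_u|J_n^0(u)-J^0(u)|+2\|\bar X-m\|.
\]
For a $\frac12$-net $N$ from (F4) we have $\|\bar X-m\|\le2\max_{v\in N}|v^\top(\bar X-m)|$. Also $\E e^{|v^\top(X-m)|/(2K)}\le2$, by \eqref{eq:K} and $|y|/2\le1/8+y^2/2$. So (F2) gives
\[
\Prob(\|\bar X-m\|>\epsilon)\le2\cdot6^pe^{-cn\epsilon^2/K^2},\qquad0<\epsilon\le K.
\]
Apply this and Theorem~\ref{thm:unif} with $\epsilon/3$ in place of $\epsilon$. The asymptotic statement of Theorem~\ref{thm:unif} follows, with constants that do not depend on $m$. \qed

\section{The distance between empirical and true marginals}\label{app:sliced}

The proof in \cite{MMG23} passes through two statements that we have not used. We show that one is false and the other is true.

Their concentration lemma asserts that
\[
\Prob\big(|\dW(\mu_n,\mu)-\E\,\dW(\mu_n,\mu)|\ge t\big)\le Ce^{-cnt^2/\sigma^2}
\]
for every $\sigma$-subgaussian law $\mu$ on $\R$ with empirical measure $\mu_n$. The standard two-point example \cite{BL19,BM22} refutes this. Let $\mu$ be uniform on $\{-1,1\}$, and let $S_n$ be the sum of the sample. Then $\dW(\mu_n,\mu)^2=2|S_n|/n$, so $n^{1/4}\dW(\mu_n,\mu)$ converges in law to $\sqrt{2|Z|}$, where $Z\sim\Phi$. The lemma would make $n^{1/4}(\dW(\mu_n,\mu)-\E\,\dW(\mu_n,\mu))$ tend to zero in probability. This is impossible, since the limit $\sqrt{2|Z|}$ is not constant.

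The proposition they deduce from the lemma bounds $\sup_u|H(u)-\E H(u)|$, where $H(u)=\dW(u\sharp\Psi_n,u\sharp\Psi)$. Since $|H-\E H|\le\max\{H,\E H\}$, it follows from the next statement. For isotropic laws, a sharper form is in \cite{BM22}.

\begin{proposition}
Let $\Psi$ be $\sigma$-subgaussian. Then $\E H(u)^2\le12K^2/\sqrt n$ for all $u\in\Sph$. Moreover, for each $\epsilon>0$ there are $\gamma_0,c_0>0$, depending only on $\sigma$ and $\epsilon$, such that $\Prob(\sup_uH(u)>\epsilon)\le4e^{-c_0n}$ whenever $p\le\gamma_0n$.
\end{proposition}

\begin{proof}
Translating $X$ does not change $H$, so assume $\E X=0$. Fix $u$, and let $F_n,F$ be the distribution functions of $u\sharp\Psi_n,u\sharp\Psi$. The first claim follows from \eqref{eq:cdf} as in Lemma~\ref{lem:gauss}, using $F(x)(1-F(x))\le2e^{-x^2/K^2}$.

For the second, assume $\epsilon\le K$. Put $t=\epsilon/8$, $\tau^2=K^2\log(2K^2/t^2)$ and $V_i=((u^\top X_i)^2-\tau^2)_+$. By \eqref{eq:K}, $\E V_1\le2K^2e^{-\tau^2/K^2}=t^2$. Splitting the integral in \eqref{eq:cdf} at $\pm\tau$ gives
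\[
H(u)^2\le4\tau^2\|F_n-F\|_\infty+\frac2n\sum_{i=1}^nV_i+2\E V_1.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} states that $\Prob(\|F_n-F\|_\infty>s)\le2e^{-2ns^2}$. Use it with $s=t^2/\tau^2$, and use (F2) with $b=K^2$ and $s=t^2$. Outside an event of probability at most $4e^{-2c_0n}$, where $c_0>0$ depends only on $K$ and $\epsilon$, we obtain $H(u)^2\le10t^2$, and hence $H(u)\le4t$.

Take $M$, $\eta=t/(3K)$ and an $\eta$-net $N$ as in Section~\ref{sec:net}, and let $D=\sup_uH(u)$. The function $H$ is $(M+K)$-Lipschitz, and $M\le D+K$. If $H\le4t$ on $N$, then $D\le4t+\eta(D+2K)\le5t+D/3$, so $D\le\epsilon$. A union bound over $N$ finishes the proof, with $\gamma_0=c_0/\log(9K/t)$.
\end{proof}

\end{document}
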